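# Learning Labels That Are Never Predicted: Bandit Multiclass Prediction on Typical Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit feedback, Linear classifiers, Learning curves

## Abstract

A learner that is told only whether its prediction was correct needs about $k^2d$ mistakes, in the worst case, to learn a linear classifier with $k$ classes in dimension $d$. This is $k$ times the cost with full information. We ask what happens for a typical classifier, with Gaussian weights and Gaussian instances. We show that the optimal number of mistakes is $k^{3/2}d+k^2$, up to powers of $\ln k$. For $d\ge\sqrt k$, bandit feedback therefore costs a factor of only $\sqrt k$. Our algorithm learns $\sqrt k$ classes and then locates all the other weight vectors without predicting their labels. We also show that every learner begins with a plateau of about $k^{3/2}d$ rounds, during which its accuracy is $O(1/\sqrt k)$. If the learner spreads its predictions evenly over the labels, the plateau lasts about $k^2d$ rounds, however the feedback is used.

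## 1. Introduction

A system that recommends one of $k$ items finds out whether the user wanted that item, and little else. Kakade et al. [2008] modeled this as online multiclass prediction with bandit feedback. Their Banditron algorithm obtains labeled examples by occasionally guessing a label at random. In one of their experiments its error barely moves for ten thousand rounds and then drops quickly.

This observation suggests a question about the problem itself. Must bandit learning begin with a plateau, even on benign data, and how long is it?

There is a natural guess. A linear classifier has $kd$ parameters, and an uninformed prediction is correct once in $k$ rounds, so the plateau should last about $k^2d$ rounds. Treating the classes one at a time gives the same figure, since collecting $d$ examples of one class takes $kd$ rounds.

The known results agree with this guess. Kakade et al. [2008] apply the halving algorithm to a cover and make $k^2d$ mistakes, up to a logarithm. Daniely and Helbertal [2013] construct separable sequences that force $\Omega(k^2d)$ mistakes. For general hypothesis classes, the worst-case price of bandit feedback is a factor of order $k$ online [Filmus et al., 2024], and the same up to logarithms for i.i.d. data [Daniely et al., 2015]. Hanneke et al. [2026] characterize the distribution-free sample complexity of each class. Random linear classifiers on Gaussian instances are a standard model for learning curves with full information [Cornacchia et al., 2023]. To our knowledge, the optimal bandit mistake bound in this model has not been studied, and the best available bound is $k^2d$ up to logarithms.

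We show that the guess is too large by a factor of up to $\sqrt k$. The reason is that a correct prediction on a class we already know is informative about every other class. If we know the score of label $b$ and are told that $b$ is correct, we obtain an upper bound on all $k$ scores at once. About $kd$ such rounds suffice to locate all the weight vectors. Learning $m$ classes directly takes $mkd$ rounds, and it makes a fraction $m/k$ of later rounds informative in this way. The total is
$$mkd+k^2d/m,$$
which is smallest at $m=\sqrt k$. Matching the weight vectors to their labels takes another $k^2$ rounds.

Section 3 turns this outline into an algorithm. Section 4 proves that it is optimal up to logarithmic factors, and that favoring a few labels is necessary. Section 5 shows that presenting $r$ labels per round reduces the term $k^{3/2}d$ by a factor of only $\sqrt r$. The results are asymptotic in $k$. Like halving on a cover, our algorithm is not computationally efficient.

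## 2. Problem Setting

An unknown matrix $W^\star$ has rows $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^d$. The *score* of label $a\in[k]$ on an instance $\mathbf x$ is $s_a=\langle\mathbf w_a,\mathbf x\rangle$, and the correct label is $y=\arg\max_a s_a$. On round $t$ the learner receives an independent instance $\mathbf x_t\sim N(0,I_d)$, predicts $\hat y_t$, and observes $\mathbf 1[\hat y_t=y_t]$. We study
$$M=\sum_{t=1}^T\mathbf 1[\hat y_t\ne y_t].$$
Labels do not depend on the length of the instance, so one may equally draw instances from the unit sphere. We call $W^\star$ *random* if its rows are independent $N(0,I_d/d)$ vectors. Probabilities then include the draw of $W^\star$.

Throughout, $d\ge\ln^8k$ and $k$ is sufficiently large. We write $\lambda=\sqrt{2\ln k}$, which is roughly the largest score. The letters $c,C$ denote positive absolute constants, and asymptotic notation is uniform in $d$. A quantity is *negligible* if it is $k^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We make no attempt to optimize powers of $\ln k$.

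We call $W^\star$ *incoherent* if
$$\big|\langle\mathbf w_a,\mathbf w_b\rangle-\mathbf 1[a=b]\big|\le\mu:=\lambda^{-6}\quad\text{for all }a,b.$$
By Bernstein's inequality, a random $W^\star$ fails this condition with probability at most $2k^2e^{-cd\mu^2}$, which is negligible.

Let $\Phi$ be the standard normal distribution function. For $u\ge1$ we have $1-\Phi(u)=\Theta(e^{-u^2/2}/u)$, which is $\Theta(1/(k\lambda))$ when $u=\lambda+O(1/\lambda)$. We use four more standard facts. For the first three, see Boucheron et al. [2013] and Slepian [1962].

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/(2L^2)}$. For $0<\epsilon<1$, each of the events $\chi^2_d\ge(1+\epsilon)d$ and $\chi^2_d\le(1-\epsilon)d$ has probability at most $e^{-d\epsilon^2/8}$.
- **Chernoff bounds.** A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. For $u\ge6\nu$, it is at least $u$ with probability at most $2^{-u}$.
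- **Slepian's inequality.** For centered jointly Gaussian variables of unit variance, increasing the correlations makes the maximum stochastically smaller.
- **Contraction** [Caffarelli, 2000]. The standard Gaussian conditioned on a convex set of positive measure is the image of the standard Gaussian under a 1-Lipschitz map.

## 3. The Anchor Algorithm

Algorithm 1 is deterministic and has four phases. Phase lengths are rounded up. Ties are broken arbitrarily, and any undefined vector is replaced by an arbitrary unit vector.

> **Algorithm 1** The Anchor Algorithm
>
> **Parameter:** $A\ge2$. Set $m=\lceil\sqrt k\rceil$. Let $\mathcal N$ be a $\lambda^{-3}$-net of the unit sphere with $|\mathcal N|\le(3\lambda^3)^d$. Let $\mathcal H$ be the set of $k\times d$ matrices with rows in a smallest $k^{-A-2}$-net of the ball of radius 2.
>
> **1. Anchor.** For each $b\le m$, predict $b$ for $kd\lambda^5$ rounds. Let $\mathbf v_b$ be the normalized average of the instances on which $b$ was correct.
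>
> **2. Probe.** For $k^2d\lambda^4/m$ rounds, predict the label $b\le m$ maximizing $\langle\mathbf v_b,\mathbf x\rangle$. *Keep* $\mathbf x$ if $b$ is correct and $\langle\mathbf v_b,\mathbf x\rangle\le\lambda+3/\lambda$. At the end, *accept* $\mathbf v\in\mathcal N$ if at most $d\lambda/2$ kept instances satisfy $\langle\mathbf v,\mathbf x\rangle\ge\lambda+6/\lambda$. Let $U$ be a maximal set of accepted vectors with pairwise distances above $1/2$.
>
> **3. Name.** For each $a\in[k]$, predict $a$ for $k\lambda^4$ rounds. Let $\mathbf u_a\in U$ maximize the inner product with the average of the instances on which $a$ was correct.
>
> **4. Vote.** Give each $W\in\mathcal H$ weight 1. On each remaining round, let $L(\mathbf x)$ consist of the $m$ labels with the largest $\langle\mathbf u_a,\mathbf x\rangle$. Each $W$ votes for $\arg\max_{a\in L(\mathbf x)}(W\mathbf x)_a$. Predict the label with the most weight. After a mistake, halve the weights of the matrices that voted for it.

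We call the labels $1,\dots,m$ *anchors*. The central step is Phase 2. On a kept instance, no score is much above $\lambda$. The true rows are therefore directions in which the kept sample has no upper tail, and we will show that they are essentially the only such directions.

This test resembles elimination decoding in group testing [Aldridge et al., 2019] and the recovery of a truncation set from Gaussian samples [Kontonis et al., 2019]. The averaging in Phase 1 is classical [Servedio, 1999]. Phase 4 is a weighted version [Littlestone and Warmuth, 1994] of the halving algorithm of Kakade et al. [2008]. It uses a short list to reduce the cost of bandit feedback, as do Hanneke et al. [2026].

**Theorem 1** (Mistake Bound). *Fix $A\ge2$, and let $k\ge k_0(A)$ and $T\le k^Ad$. For every incoherent $W^\star$, and also for random $W^\star$, Algorithm 1 satisfies*
$$\mathbb E[M]\le(k^{3/2}d+k^2)\ln^3k.$$

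In particular, the learner is almost always right long before round $k^2d$.

**Corollary 2** (Error Rate). *If in addition $d\ge\sqrt k$ and $T=\lceil k^{3/2}d\ln^4k\rceil$, then $\mathbb E[M]/T\le2/\ln k$.*

**Analysis:** In the next three lemmas, $W^\star$ is a fixed incoherent matrix and $\mathbf x\sim N(0,I_d)$. We begin with the behavior of the scores.

**Lemma 3.**

*(a) For any fixed set of at least $k/2$ labels, w.o.p. one of them has score at least $0.95\lambda$.*

*(b) W.o.p. at most $\sqrt k$ labels have score at least $0.8\lambda$.*

*(c) $\Pr(y=a)\ge c/(k\lambda)$ for every $a$.*

*(d) For any unit vector $\mathbf v$, at most $2\lambda^4$ labels satisfy $|\langle\mathbf w_a,\mathbf v\rangle|>\lambda^{-2}$.*

*Proof.* (a) The variables $s_a/\|\mathbf w_a\|$ have correlations at most $2\mu$. By Slepian's inequality, their maximum dominates that of $\sqrt{2\mu}\,Z_0+\sqrt{1-2\mu}\,Z_a$, where the $Z$'s are independent standard normals. W.o.p. $\sqrt{2\mu}\,|Z_0|\le1$. Also, $\max_aZ_a<0.96\lambda$ has probability at most $\Phi(0.96\lambda)^{k/2}\le\exp(-k^{0.07})$.

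(b) Fix an integer $p$. A sum of $p$ distinct scores has variance at most $p(1+p\mu)$. So for large $k$, all $p$ reach $0.8\lambda$ with probability at most $k^{-0.63p}$. If more than $\sqrt k$ scores reach this level, then at least $(\sqrt k/p)^p$ sets of size $p$ do. By Markov's inequality this has probability at most $p^pk^{-0.13p}$, and $p$ was arbitrary.

(c) The event $s_a\in[\lambda,\lambda+1/\lambda]$ has probability at least $c/(k\lambda)$. Given such a value of $s_a$, every other score is Gaussian with mean $O(\mu\lambda)$ and variance at most $1+\mu$. It therefore reaches $\lambda$ with probability $O(1/(k\lambda))$. A union bound finishes the proof.

(d) Suppose there are $n$ such labels. Summing their rows with suitable signs gives $n\lambda^{-2}\le\sqrt{n+n^2\mu}$, and hence $n\le2\lambda^4$. □

Next we show that the mean of a class points along its row.

**Lemma 4.** *The class mean $\mathbf z_a=\mathbb E[\mathbf x\mid y=a]$ equals $\beta_a(\mathbf w_a+\mathbf e_a)$, where $\beta_a\ge\lambda/2$ and $\|\mathbf e_a\|\le2\lambda^{-3}$. If $\hat{\mathbf z}$ is the average of $n$ independent instances of class $a$, then for each unit vector $\mathbf u$,*
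$$\Pr\big(\|\hat{\mathbf z}-\mathbf z_a\|>2\sqrt{d/n}\big)\le e^{-d/2},\qquad \Pr\big(|\langle\mathbf u,\hat{\mathbf z}-\mathbf z_a\rangle|>1\big)\le2e^{-n/2}.$$

*Proof.* Let $R$ be the convex cone on which $s_a\ge s_b$ for all $b$. For $b\ne a$, let $\mathbf n_b$ be the unit vector along $\mathbf w_a-\mathbf w_b$, and put $\mathbf x^b=\mathbf x-\langle\mathbf x,\mathbf n_b\rangle\mathbf n_b$. The divergence theorem gives
$$\mathbb E[\mathbf x\mathbf 1_R]=\sum_{b\ne a}\alpha_b(\mathbf w_a-\mathbf w_b),\qquad \alpha_b=\frac{\Pr(\mathbf x^b\in R)}{\sqrt{2\pi}\,\|\mathbf w_a-\mathbf w_b\|}.\tag{1}$$

For $j\notin\{a,b\}$ we have $|\langle\mathbf w_j,\mathbf n_b\rangle|\le2\mu$. By Lemma 3(a), w.o.p. some such $j$ has $\langle\mathbf w_j,\mathbf x^b\rangle\ge0.9\lambda$. In that case, $\mathbf x^b\in R$ requires $\langle\mathbf w_a,\mathbf x^b\rangle\ge0.9\lambda$. This variable is centered with variance $1/2+O(\mu)$, so $\alpha_b\le k^{-1.6}$.

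Let $\alpha=\sum_b\alpha_b$. On $R$ the score $s_a$ is the largest one. Taking the inner product of Eq. (1) with $\mathbf w_a$ and using Lemma 3(a,c), we get
$$(1+O(\mu))\,\alpha=\mathbb E[s_a\mathbf 1_R]\ge0.9\lambda\Pr(R)\ge c/k.$$
Here the event $\max_js_j<0.95\lambda$ contributes a negligible amount, by Cauchy–Schwarz.

Set $\beta_a=\alpha/\Pr(R)$ and $\mathbf e_a=-\sum_b(\alpha_b/\alpha)\mathbf w_b$. Then $\beta_a\ge\lambda/2$. The coefficients $\alpha_b/\alpha$ sum to one and are at most $k^{-1/2}$, so $\|\mathbf e_a\|^2\le k^{-1/2}+\mu\le4\lambda^{-6}$.

Finally, by contraction, $\hat{\mathbf z}$ is distributed as an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Each coordinate has variance at most $1/n$, so $\mathbb E\|\hat{\mathbf z}-\mathbf z_a\|\le\sqrt{d/n}$. Both tail bounds follow from concentration. □

The third lemma shows that the test in Phase 2 distinguishes the rows from other directions.

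**Lemma 5.** *Fix $\delta\in(0,0.1]$, and suppose that $\|\mathbf v_b-\mathbf w_b\|\le C\lambda^{-3}$ for all anchors $b$. For a unit vector $\mathbf v$, let $p(\mathbf v)$ be the probability that an instance in Phase 2 is kept and satisfies $\langle\mathbf v,\mathbf x\rangle\ge\lambda+6/\lambda$. For $k\ge k_0(\delta)$:*

*(a) If $\mathbf v$ is within $2\lambda^{-3}$ of some row, then $p(\mathbf v)$ is negligible.*

*(b) If $\mathbf v$ is at distance at least $\delta$ from every row, then $p(\mathbf v)\ge m/(k^2\lambda^3)$.*

*Proof.* For a fixed vector of norm $O(\lambda^{-3})$, w.o.p. its inner product with $\mathbf x$ is at most $1/\lambda$ in absolute value. Thus w.o.p.
$$|\langle\mathbf v_b,\mathbf x\rangle-s_b|\le1/\lambda\quad\text{for all anchors }b.\tag{2}$$

(a) Let $\mathbf w_a$ be the nearby row. Outside a negligible event, an instance kept with label $b$ satisfies
$$\langle\mathbf v,\mathbf x\rangle\le s_a+1/\lambda\le s_b+1/\lambda\le\langle\mathbf v_b,\mathbf x\rangle+2/\lambda\le\lambda+5/\lambda.$$

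(b) By Lemma 3(d), at least $m/2$ anchors $b$ have $|\langle\mathbf w_b,\mathbf v\rangle|\le\lambda^{-2}$. Fix one, write $\zeta=\langle\mathbf v,\mathbf x\rangle$, and consider the event
$$E_b=\{s_b\in[\lambda+1/\lambda,\lambda+2/\lambda],\ \ \zeta\in[\lambda+6/\lambda,\lambda+7/\lambda]\}.$$
The covariance $\Sigma$ of $(s_b,\zeta)$ is $I+O(\lambda^{-2})$. On $E_b$ we therefore have $\Sigma^{-1}(s_b,\zeta)^\top=(\lambda,\lambda)^\top+O(1/\lambda)$. The joint density there is at least $ce^{-\lambda^2}=c/k^2$, so $\Pr(E_b)\ge c/(k^2\lambda^2)$.

Condition on a value of $(s_b,\zeta)$ in this rectangle. For $j\ne b$, the score $s_j$ is Gaussian with mean $\lambda\langle\mathbf w_j,\mathbf v\rangle+O(1/\lambda)$ and variance at most $1+\mu$. There are two cases.

- If $|\langle\mathbf w_j,\mathbf v\rangle|\le\lambda^{-2}$, then $s_j\ge\lambda-1/\lambda$ has probability $O(1/(k\lambda))$.
- At most $2\lambda^4$ labels remain. For these, the distance assumption gives $\langle\mathbf w_j,\mathbf v\rangle\le1-\delta^2/3$, so the probability is at most $1-\Phi(\delta^2\lambda/4)\le k^{-\delta^4/16}$.

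These probabilities sum to $o(1)$. Hence $E_b'=E_b\cap\{s_j<\lambda-1/\lambda\text{ for all }j\ne b\}$ has probability at least $c/(k^2\lambda^2)$.

On $E_b'$ we have $y=b$, so these events are disjoint. If Eq. (2) also holds, the algorithm predicts $b$ and keeps the instance. Summing over $b$ gives $p(\mathbf v)\ge cm/(k^2\lambda^2)\ge m/(k^2\lambda^3)$. □

*Proof of Thm. 1.* Let $W^\star$ be incoherent and set $\delta=1/(20\sqrt{A+1})$. We analyze each phase conditionally on a successful outcome of the earlier ones.

*Phase 1.* By Lemma 3(c) and the Chernoff bound, w.o.p. each anchor is correct at least $cd\lambda^4$ times. Given their number, these instances are independent draws from the class. By Lemma 4, w.o.p. their average is within $C\lambda^{-2}$ of $\mathbf z_b$. Dividing by $\beta_b$ and normalizing gives $\|\mathbf v_b-\mathbf w_b\|\le C\lambda^{-3}$.

*Phase 2.* For a net point at distance at least $\delta$ from all rows, the count in the test is binomial with mean at least $d\lambda$, by Lemma 5(b). The probability that any such point is accepted is at most $(3\lambda^3)^de^{-d\lambda/8}\le e^{-d}$. For the net point nearest to a given row, the expected count is $d$ times a negligible quantity, by Lemma 5(a). By Markov's inequality, w.o.p. all $k$ of these points are accepted.

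Accepted points near the same row are within $2\delta<1/2$ of each other, and those near different rows are more than 1 apart. So $U$ consists of exactly one vector within $\delta$ of each row.

*Phase 3.* W.o.p. each label $a$ is correct at least $c\lambda^3$ times. By Lemma 4, $\langle\mathbf u,\mathbf z_a\rangle$ is at least $0.8\beta_a$ for the vector $\mathbf u\in U$ near $\mathbf w_a$, and at most $0.2\beta_a$ for the others. W.o.p. all these inner products are estimated to within 1. Therefore $\|\mathbf u_a-\mathbf w_a\|\le\delta$ for every $a$.

*Phase 4.* Except with probability $2k\cdot k^{-1/(400\delta^2)}=2k^{-A}$, every $\langle\mathbf u_a,\mathbf x\rangle$ is within $\lambda/20$ of $s_a$. If this holds and $s_y\ge0.95\lambda$, then $y\notin L(\mathbf x)$ forces $m+1$ scores to be at least $0.85\lambda$. By Lemma 3(a,b), $\Pr(y\notin L(\mathbf x))\le3k^{-A}$.

Some $W\in\mathcal H$ has every row within $k^{-A-2}$ of the true row. Two homogeneous halfspaces at angle $\theta$ disagree with probability $\theta/\pi$. So $W$ and $W^\star$ order a given pair of labels differently with probability at most $k^{-A-2}$. The vote of $W$ is thus wrong with probability at most $4k^{-A}$, and its number $J$ of wrong votes has $\mathbb E[J]\le4d$.

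The predicted label holds at least a $1/m$ fraction of the weight. If Phase 4 makes $M_4$ mistakes, then
$$2^{-J}\le|\mathcal H|\big(1-\tfrac1{2m}\big)^{M_4}.$$
Since $\ln|\mathcal H|=O(Akd\ln k)$, we obtain $\mathbb E[M_4]=O(Ak^{3/2}d\ln k)$.

The first three phases last $O(k^{3/2}d\lambda^5+k^2\lambda^4)$ rounds. A failure of any of them, or of incoherence when $W^\star$ is random, has negligible probability and costs at most $k^Ad$ mistakes. The total is $o\big((k^{3/2}d+k^2)\ln^3k\big)$. □

## 4. The Length of the Plateau

In this section $W^\star$ is random. The learner may be randomized, knows the distribution of $W^\star$, and has unlimited computation. The first result bounds its whole initial learning curve.

**Theorem 6** (Plateau). *For every learner and every $t\le k^{3/2}d/\ln^8k$,*
$$\Pr(\hat y_t=y_t)\le C\Big(\frac{\ln^2k}{k}+\frac{t\ln^8k}{k^2d}\Big)=O\Big(\frac1{\sqrt k}\Big).$$

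The second says that a learner stays within a logarithmic factor of blind guessing until it has invested heavily in some label.

**Theorem 7** (Even Exploration). *Let $B_t$ be the event that no label is predicted more than $kd/\ln^8k$ times before round $t$. For every learner and every $t$,*
$$\Pr(\hat y_t=y_t\text{ and }B_t)\le C\ln^2k/k.$$

After $k^2d/(2\ln^8k)$ uniformly random guesses, $B_t$ still holds w.o.p. Any classifier computed from those rounds therefore has expected accuracy $O(\ln^2k/k)$.

The third result accounts for the term $k^2$.

**Theorem 8** (Naming). *For every learner and $T=\lfloor k^2/\ln^3k\rfloor$, we have $\mathbb E[M]\ge(1-o(1))T$.*

**Corollary 9** (Optimal Mistake Bound). *Fix $A\ge2$, and let $k\ge k_0(A)$ and $k^2d\le T\le k^Ad$. Then*
$$\frac{k^{3/2}d+k^2}{3\ln^8k}\ \le\ \inf_{\text{learners}}\mathbb E[M]\ \le\ (k^{3/2}d+k^2)\ln^3k.$$
*With full information the infimum is $kd$ up to powers of $\ln k$. Up to such factors, the price of bandit feedback is $\sqrt k+k/d$.*

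**Analysis:** We count the rounds on which a given row affects the feedback. If there are few, the learner's dependence on that row has a short description, and a union bound shows that it cannot exploit the row. Short descriptions of transcripts are used similarly in adaptive data analysis [Dwork et al., 2015].

Set
$$q=\frac{\ln^2k}{k},\qquad\tau=\sqrt{2\ln(1/q)}\le\lambda,\qquad\rho=\lfloor d/\lambda^7\rfloor\ge c\lambda^9.$$

Call a round *low* if fewer than two scores reach $\tau$. A given round is low with negligible probability. Indeed, w.o.p. $\|\mathbf x\|^2\ge(1-\lambda^{-2})d$. Given such an $\mathbf x$, the scores are independent, and each reaches $\tau$ with probability at least $cq/\lambda\ge c'\lambda^3/k$.

We first show that a rule chosen independently of a row is extremely unlikely to detect when its score is high. The Lipschitz property used in the proof is familiar from randomized smoothing [Salman et al., 2019].

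**Lemma 10.** *There is an absolute constant $C_0$ with the following property. Fix a measurable $\phi:\mathbb R^d\to[0,1]$ and draw $\mathbf w\sim N(0,I_d/d)$. With probability at least $1-2e^{-d/(8\lambda^4)}$,*
$$\mathbb E_{\mathbf x}\big[\phi(\mathbf x)\mathbf 1[\langle\mathbf w,\mathbf x\rangle\ge\tau]\big]\le C_0q\,\big(\mathbb E_{\mathbf x}\phi(\mathbf x)+1/k\big).$$

*Proof.* Let $g(\mathbf w)=\mathbb E_{\mathbf x}\phi(\mathbf x+\tau\mathbf w)$. Bound the indicator by $e^{\tau\langle\mathbf w,\mathbf x\rangle-\tau^2}$ and complete the square. This bounds the left side by $e^{\tau^2\|\mathbf w\|^2/2-\tau^2}g(\mathbf w)$. Except with probability $e^{-d/(8\lambda^4)}$ we have $\|\mathbf w\|^2\le1+\lambda^{-2}$, and then this is at most $2q\,g(\mathbf w)$.

It remains to bound $g(\mathbf w)$. If $\phi=0$ or $\phi=1$ almost everywhere, there is nothing to prove. Otherwise $0<g<1$, and the Neyman–Pearson lemma gives
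$$g(\mathbf w')\le\Phi\big(\Phi^{-1}(g(\mathbf w))+\tau\|\mathbf w-\mathbf w'\|\big).$$
So $\Phi^{-1}\circ g$ is $\tau$-Lipschitz. By concentration, it exceeds its median by more than $1/\lambda$ with probability at most $e^{-d/(2\lambda^4)}$. For $u\ge-\lambda$ we have $\Phi(u+1/\lambda)\le C\Phi(u)$, and $\Phi(-\lambda)\le1/k$. Outside this second event, therefore,
$$g(\mathbf w)\le C(\operatorname{median}g+1/k)\le C(2\,\mathbb Eg+1/k).$$

Finally, $\mathbb Eg=\mathbb E\phi(\mathbf x')$, where $\mathbf x'\sim N(0,(1+\epsilon)I_d)$ and $\epsilon=\tau^2/d$. With probability at least $1-1/k$ we have $\|\mathbf x'\|^2/(1+\epsilon)\le d+2\lambda\sqrt d$. At such points, the logarithm of the density ratio to $N(0,I_d)$ is
$$-\frac d2\ln(1+\epsilon)+\frac{\epsilon\|\mathbf x'\|^2}{2(1+\epsilon)}\le\frac{d\epsilon^2}4+\epsilon\lambda\sqrt d=o(1).$$
Hence $\mathbb Eg\le2\,\mathbb E\phi(\mathbf x)+1/k$. □

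Represent the learner's randomness by independent seeds, one per round. Let $\Pr_t$ denote probability on round $t$, conditional on $W^\star$ and on all earlier instances and seeds.

A round is *pivotal for $a$* if deleting row $a$ from $W^\star$ would change the feedback on the prediction made. This happens exactly when $y=a$ and $\hat y$ has the highest or second highest score. Label $a$ is *hidden* at time $t$ if at most $\rho$ earlier rounds were pivotal for it, and *exposed* otherwise. Let $K_t$ be the number of exposed labels.

Let $G_t$ be the event that $\Pr_t(s_a\ge\tau)\le2C_0q$ for every $a$, and that every hidden $a$ satisfies
$$\Pr\nolimits_t(\hat y=a,\ s_a\ge\tau)\le C_0q\,\big(\Pr\nolimits_t(\hat y=a)+1/k\big),\tag{3}$$
$$\Pr\nolimits_t(\hat y\ne a,\ s_{\hat y}\ge\tau,\ s_a\ge\tau)\le C_0q\,\big(\Pr\nolimits_t(s_{\hat y}\ge\tau)+1/k\big).\tag{4}$$
This event is determined by $W^\star$ and the rounds before $t$. On $G_t$, summing Eq. (3) over hidden labels and adding the exposed ones gives
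$$\Pr\nolimits_t(s_{\hat y}\ge\tau)\le2C_0q\,(K_t+1).\tag{5}$$

**Lemma 11.** *W.o.p. $G_t$ holds for all $t\le k^2d$.*

*Proof.* Fix $a$, $t$, and a set $S\subseteq[t-1]$ with $|S|\le\rho$. Simulate the learner on the first $t-1$ instances and seeds. Give it the feedback of $W^\star$ with row $a$ deleted, but flip that feedback on the rounds in $S$.

For the simulated learner at time $t$, let $\phi_1(\mathbf x)$ be the probability of predicting $a$. Let $\phi_2(\mathbf x)$ be the probability of predicting some $b\ne a$ with $s_b\ge\tau$. These functions are independent of $\mathbf w_a$. So Lemma 10 applies to them, and also to the constant function 1.

The number of triples $(a,t,S)$ is at most
$$k^3d\,(ek^2d/\rho)^\rho=\exp\big(O(d/\lambda^5)\big).$$
Thus all these applications succeed, except with probability $e^{-cd/\lambda^4}$.

If $a$ is hidden at time $t$, take $S$ to be its actual set of pivotal rounds. The simulation then reproduces the actual run, and we obtain Eqs. (3) and (4). □

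Call a round *direct for $a$* if $a$ is hidden, $\hat y=y=a$ and $s_a\ge\tau$. Call it *indirect for $a$* if $a$ is hidden and the event on the left of Eq. (4) occurs. A round that is pivotal for a hidden label is low, direct for that label, or indirect for it.

*Proof of Thm. 6.* Let $\kappa=1+t\lambda^{12}/(kd)$, so that $\kappa\le\sqrt k$. Call round $i$ *calm* if $G_i$ holds and $K_i\le\kappa$. Whether a round is calm is determined before its instance is drawn. We claim that the following bounds hold w.o.p. over the rounds before $t$.

1. *At most $\rho/4$ rounds are low.* This follows from Markov's inequality, since $t/\rho$ is at most polynomial in $k$.

2. *For every $a$, at most $\rho/4$ calm rounds are indirect for $a$.* By Eqs. (4) and (5), a calm round is indirect for $a$ with conditional probability $O(q^2(\kappa+1))$. The count is dominated by a binomial with mean $O(q^2\sqrt k\,t)=O(d/\lambda^8)=o(\rho)$. Apply the Chernoff bound and a union bound over $a$.

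3. *At most $\kappa\rho/4$ calm rounds are direct for some label.* By Eq. (3), the conditional probability is at most $2C_0q$. The dominating binomial has mean $O(qt)=O(\kappa d/\lambda^8)=o(\kappa\rho)$.

Assume these bounds and the conclusion of Lemma 11. We show by induction that every round $i\le t$ is calm. Suppose that all earlier rounds are calm and that $a$ is exposed at time $i$. It was hidden during its first $\rho+1$ pivotal rounds. By the first two bounds, at least $\rho/2$ of these were direct for $a$. A round is direct for at most one label, so the third bound gives $K_i\le\kappa/2$.

Thus round $t$ is calm w.o.p. A correct prediction on a round that is not low has $s_{\hat y}\ge\tau$. By Eq. (5), $\Pr(\hat y_t=y_t)=O(q\kappa)$, which is the stated bound. □

*Proof of Thm. 7.* Put $n=kd/\ln^8k$. We may assume $t-1\le kn$, since otherwise $B_t$ is empty. Define calm rounds with $\kappa=0$. The first two bounds above still hold, because $t\le k^2d$ and $q^2t=O(d/\lambda^8)$.

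Fix $a$ and let $\theta=4C_0q\le1$. Let $D_i$ indicate that round $i$ is direct for $a$, and let $P_i=\mathbf 1[\hat y_i=a]$. We have $e^{D_i-\theta P_i}\le1-\theta P_i/2+2D_i$. On a calm round, Eq. (3) bounds the conditional expectation of the right side by $1+\theta/(2k)$. Consequently,
$$\mathbb E\exp\Big(\sum_{\text{calm }i<t}(D_i-\theta P_i-\theta/k)\Big)\le1.$$
By Markov's inequality, w.o.p. this sum is at most $\rho/8$ for every $a$. On $B_t$, each label then has at most $\rho/8+2\theta n\le\rho/4$ calm direct rounds.

So, outside a negligible event, $B_t$ implies that each label has at most $3\rho/4$ calm pivotal rounds. By induction no label is exposed, and round $t$ is calm. Eq. (5) completes the proof. □

For Thm. 8 we hide a permutation of the labels, as in the lower bound of Daniely and Helbertal [2013].

*Proof of Thm. 8.* Generate $W^\star$ by drawing $k$ rows and assigning labels to them by an independent uniform permutation. Condition on the unlabeled rows, the instances and the seeds. This determines the winning row of every round. A *discovery* is a correct round whose winning row has not won an earlier correct round.

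Let $n=\lceil15k/\ln^3k\rceil$. The times of the first $n$ discoveries determine the run up to the last of them. Indeed, on an undiscovered row the feedback is positive exactly at those times, and on a discovered row the label is already known. Each candidate set of times therefore prescribes $n$ values of the permutation. Hence
$$\Pr(\text{at least }n\text{ discoveries})\le\binom Tn\frac{(k-n)!}{k!}\le\Big(\frac{e^2T}{nk}\Big)^n\le2^{-n}.$$

Now remove the conditioning. Any other correct round is low, or has a previously discovered row with score at least $\tau$. By Lemma 11, this has probability at most $2C_0qn$ plus a negligible term, which is $O(1/\ln k)$. The expected number of correct rounds is therefore at most $n+O(T/\ln k)=o(T)$. □

*Proof of Corollary 9.* The bandit bounds follow from Thms. 1, 6 and 8.

With full information, run weighted majority on $\mathcal H$, with votes ranging over all labels. After a mistake, halve the weight of every wrong voter. This removes at least a quarter of the total weight, so the argument for Phase 4 gives $O(Akd\ln k)$ expected mistakes.

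For the lower bound, call a round pivotal for $a$ when $y=a$. Lemma 11 still holds, with the simulation reporting label $a$ on the rounds in $S$. On $G_i$, a round that is not low has $y=a$ with conditional probability at most $2C_0q$. Since $q\cdot kd/\ln^8k=o(\rho)$, w.o.p. no label is exposed during the first $kd/\ln^8k$ rounds. By Eq. (5), the accuracy on each of those rounds is $O(q)$. □

## 5. Extensions and Open Problems

**Several Labels per Round:** Suppose that the learner shows $r$ labels, as when several advertisements share a page. It observes $y$ if $y$ is among them, and otherwise makes a mistake. Extra labels speed up the learning of anchors, but the probe already tests every row at once. The combined gain is only $\sqrt r$.

**Theorem 12.** *In the setting of Corollary 9, let $1\le r\le k/\ln^5k$. The optimal expected number of mistakes is $k^{3/2}d/\sqrt r+k^2/r$, up to powers of $\ln k$.*

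*Proof.* For the upper bound, take $m=\lceil\sqrt{kr}\rceil$. The correctness of the four phases used only $\sqrt k\le m\le k$. In Phases 1 and 3, treat $r$ labels at a time. In Phase 2, show the best anchor and ignore the other labels shown. In Phase 4, show the $r$ heaviest labels, which hold at least an $r/m$ fraction of the weight. Up to logarithms, the phases cost $mkd/r$, $k^2d/m$, $k^2/r$ and $mkd/r$ mistakes.

For the lower bound, read "$\hat y=a$" as "$a$ is shown", and "$s_{\hat y}\ge\tau$" as "some shown label has score at least $\tau$". On the left of Eq. (4), that label must differ from $a$. On a round pivotal for $a$, the feedback is $a$ if $a$ is shown and is empty otherwise. The set $S$ therefore still determines the simulation, and Lemma 11 holds.

The right side of Eq. (5) becomes $2C_0q(K_t+r)$, and a calm round is direct with probability at most $2C_0qr$. Take $\kappa=\sqrt{kr}\ge r$ and $t\le k^{3/2}d/(\sqrt r\ln^8k)$. Then $q^2\kappa t=o(\rho)$ and $qrt=o(\kappa\rho)$. The proof of Thm. 6 gives success probability $O(q\kappa)=o(1)$.

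In the proof of Thm. 8, also record which shown label was correct at each discovery. This multiplies the union bound by $r^n$. The argument then applies with $T=\lfloor k^2/(r\ln^3k)\rfloor$ and the same $n=o(T)$. □

**Efficient Algorithms:** Phases 2 and 4 search sets of exponential size. Phase 2 appears to be the main obstacle, since it looks for directions in which only about a $1/k$ fraction of a sample is missing. We do not know whether a polynomial-time learner can improve on $k^2d$ by a power of $k$. If none can, the length of the plateau exhibits a gap between statistical and computational limits.

**Other Classifiers and Longer Horizons:** Our upper bound assumes nearly orthogonal rows and a horizon of at most $k^Ad$. Does $k^{3/2}d+k^2$ suffice, up to logarithms, for every weight matrix under Gaussian instances? The $\Omega(k^2d)$ construction of Daniely and Helbertal [2013] uses a special finite set of instances, so it does not settle this. The exact logarithmic factors, the behavior over longer horizons, and the effect of label noise also remain open.
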